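# Degree thresholds for pure equilibria in network games with biased stubborn agents or diffuse preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Sánchez and Zhang showed that a game with randomly placed conformists, rebels and stubborn agents has, with high probability, no pure Nash equilibrium on a random graph of fixed average degree. We ask how large the degree must be for equilibria to return. Whenever both conformists and rebels are present, nonexistence persists up to an explicit multiple of $\log n$. If the imbalance between the two kinds of stubborn agents exceeds that between conformists and rebels, we find the probability of existence on $G(n,p)$, up to $o(1)$, for every $p$. There is then a sharp threshold at an explicit logarithmic degree, with a window of constant width and a Gumbel limit.

The answer changes when preferences are continuously distributed. Suppose that the threshold densities of coordinators and anti-coordinators are bounded away from zero and that their sum is at most a constant below one, as holds for i.i.d. Gaussian payoffs. On every network whose degrees are within a fixed factor of the maximum degree $\Delta$, a pure equilibrium then exists with probability $\exp(-\Theta(n/\Delta))$. On such networks, equilibria vanish if and only if $\Delta=o(n)$.

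**Keywords:** Network games, Heterogeneous payoffs, Pure Nash equilibrium, Random graphs, Sharp threshold

**JEL:** C62, C72, D85

## 1 Introduction

### 1.1 Research background

A player who wants to match her neighbors and a player who wants to differ from them may chase each other forever, as in matching pennies. A network game with both motives therefore need not have a pure strategy Nash equilibrium (PNE), and deciding whether it has one is NP-complete (Cao and Yang, 2014). It is natural to ask what happens in a typical game.

Cao, Sánchez and Zhang (2026) study binary games in which every player has her own payoff matrix (HP games). They reduce these to games of conformists, rebels and stubborn agents (CRS games). Their Theorem 3 says that a CRS game with random types, on a random graph of fixed average degree, has no PNE with probability tending to one. The proof finds an adjacent conformist and rebel of small degree who are shielded from the other players by stubborn neighbors.

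Such pairs disappear as the degree grows. The theorem thus leaves open at what degree equilibria return, and whether that degree depends on how heterogeneous the players are.

### 1.2 Our contribution

We first consider CRS games on $G(n,p)$, with average degree $d=np$ and with positive shares of conformists and rebels. Theorem 1 extends nonexistence from fixed $d$ to an explicit multiple of $\log n$, for every such type distribution.

Theorem 2 finds the exact threshold under *stubborn bias*. This means that the shares of the two stubborn types differ by more than the shares of conformists and rebels do. Let $q$ be the total share of the conformists and the larger stubborn group. Equilibria then return at
$$
d=\frac{\log n}{2\big(1-2\sqrt{q(1-q)}\big)}+O(1),
$$
and one formula gives the probability of existence, up to $o(1)$, for all $p$. The threshold lies beyond the point where the shielded pairs disappear, so the proof has to control all equilibria of the game. We do this by a counting argument over the placements of conformists and rebels.

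We then consider HP games with *diffuse preferences*. Here the thresholds of coordinators and anti-coordinators have densities that are bounded away from zero and sum to at most some $\lambda<1$. Theorem 3 concerns a given network, which need not be random. It bounds the probability of existence from below on every network without isolated players. It also bounds it from above when the maximum degree $\Delta$ is comparable to the average degree. If all degrees are comparable, both bounds are $\exp(-\Theta(n/\Delta))$. On $G(n,p)$ with $n^2p\to\infty$, it follows that equilibria vanish if and only if $d=o(n)$ (Corollary 2).

### 1.3 Related literature

The closest work is Cao, Sánchez and Zhang (2026) and its sequel by Pei, Cao and Zhang (2026). The sequel extends nonexistence to many strategies and to other degree distributions. It requires a bounded second moment of the degrees and linearly many edges between players of bounded degree. It also characterizes existence on the complete network, where mixed populations were studied earlier by Vanelli et al. (2019). Sufficient conditions on a given network are due to Ramazi et al. (2016), Zhang et al. (2018) and Arditti et al. (2021).

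Daskalakis, Dimakis and Mossel (2011) study graphical games with an independent best response for every configuration of the neighbors. They use matching pennies as a witness of nonexistence, and place the transition on $G(n,p)$ between about $\frac12\log n$ and $2\log n$. In our games a single threshold determines all best responses of a player. Our counting argument is related to their first moment computation, which also fixes the graph and averages over the payoffs. Chellig, Durbac and Fountoulakis (2020) find logarithmic thresholds for unanimity under best response dynamics when all players have the same payoff matrix.

We borrow several tools. The exponent $1-2\sqrt{q(1-q)}$, and the plan of passing from approximate to exact agreement through local majorities, are familiar from community detection (Mossel, Neeman and Sly, 2014; Abbe, Bandeira and Hall, 2016). The proof of Theorem 3 adapts the live-edge representation of Kempe, Kleinberg and Tardos (2003). We apply it to the elimination of dominated strategies, which is monotone even with anti-coordinators. Exploring random pointers by random walks follows Wilson (1996), and the determinant that appears is a form of the classical matrix-tree theorem.

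### 1.4 Paper structure

Section 2 defines the random games. Sections 3 and 4 state the results for CRS and HP games and outline the arguments. Section 5 applies them to two examples, and Section 6 discusses what remains open. Complete proofs are in the Appendix.

## 2 Model

### 2.1 Games with heterogeneous payoffs

Let $G=(N,E)$ be a simple undirected network with $n$ players. Player $i$ has neighborhood $N_i$ and degree $n_i$, and chooses $x_i\in\{0,1\}$. Let $n_i^0$ and $n_i^1$ count her neighbors who use each strategy. She earns $a_in_i^0+b_in_i^1$ from strategy 0 and $c_in_i^0+d_in_i^1$ from strategy 1.

Put $\delta_i=a_i-c_i+d_i-b_i$ and $\tau_i=(d_i-b_i)/\delta_i$. As in Cao, Sánchez and Zhang (2026), there are three kinds of players.

- A *coordinator* has $\delta_i>0$ and $\tau_i\in(0,1)$. She prefers 0 if $n_i^0>\tau_in_i$, and prefers 1 if $n_i^0<\tau_in_i$.
- An *anti-coordinator* has $\delta_i<0$ and $\tau_i\in(0,1)$, and has the reverse preferences.
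- A *stubborn agent* always uses one fixed strategy.

We call the first two kinds *flexible*. A PNE is a profile in which stubborn agents use their fixed strategies and every flexible player uses a best response. When $n_i^0=\tau_in_i$, both strategies are best responses.

In a *random HP game*, the players are drawn independently of each other and of the network. A player is a coordinator with threshold in $J\subseteq(0,1)$ with probability $\int_Jf_{Co}$. She is an anti-coordinator with threshold in $J$ with probability $\int_Jf_{ACo}$. Otherwise she is stubborn, with an arbitrary distribution of her strategy. Preferences are **diffuse** if there are constants $\gamma>0$ and $\lambda<1$ such that
$$
f_{Co}\ge\gamma,\qquad f_{ACo}\ge\gamma,\qquad f_{Co}+f_{ACo}\le\lambda\qquad\text{on }(0,1). \tag{1}
$$

### 2.2 Games with three types of players

In a CRS game all thresholds equal $\frac12$. Coordinators are then called conformists, and anti-coordinators are called rebels. We write $C$, $R$, $S_0$ and $S_1$ for the sets of conformists, rebels, and stubborn agents with strategies 0 and 1.

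In a *random CRS game*, each player belongs to these sets with fixed probabilities $\alpha_C,\alpha_R,\alpha_0,\alpha_1$, independently of the other players and of the network. We always assume $\alpha_C,\alpha_R>0$, and we name the strategies so that $\alpha_0\ge\alpha_1\ge0$. The distribution has **stubborn bias** if
$$
\alpha_0-\alpha_1>|\alpha_C-\alpha_R|. \tag{2}
$$

In $G(n,p)$ each edge is present independently with probability $p=p(n)$, and we write $d=np$. An event holds *with high probability* (whp) if its probability tends to one as $n\to\infty$. Logarithms are natural.

## 3 Pure strategy Nash equilibrium in CRS games

Let $I_0(x)=\sum_{k\ge0}(x/2)^{2k}/(k!)^2$ be the modified Bessel function. It satisfies $1\le I_0(x)\le e^x$ for $x\ge0$, and $I_0(x)\sim e^x/\sqrt{2\pi x}$ as $x\to\infty$. For $0\le y<1$ define
$$
\Lambda(y)=\alpha_C\alpha_R\,nd\,\big(e^{-d}I_0(yd)\big)^2. \tag{3}
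$$

We begin with a result that needs no bias. It contains Theorem 3 of Cao, Sánchez and Zhang (2026), and it is proved by counting their critical local structures of all degrees (Appendix, section S1A).

**Theorem 1.** *Consider a random CRS game on $G(n,p)$, and put $\rho_0=2\sqrt{\alpha_0\alpha_1}$. If $\Lambda(\rho_0)\to\infty$, then whp there is no PNE. In particular, this holds if $nd\to\infty$ and, for some fixed $\varepsilon>0$,*
$$
d\le(1-\varepsilon)\frac{\log n}{2(1-\rho_0)}.
$$

To locate the true threshold, consider the *reference profile* $x^*$, in which conformists use 0 and rebels use 1. The expected share of strategy 0 in this profile is $q=\alpha_C+\alpha_0$. Put $\rho=2\sqrt{q(1-q)}$. Condition (2) implies $q>\frac12$.

**Theorem 2.** *Consider a random CRS game on $G(n,p)$, where $p=p(n)\in[0,1]$ is arbitrary.*

*(i) If $q>\frac12$, then $\Pr(\text{a PNE exists})\ge e^{-\Lambda(\rho)}-o(1)$.*

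*(ii) Under stubborn bias (2),*
$$
\Pr(\text{a PNE exists})=e^{-\Lambda(\rho)}+o(1).
$$
*If also $d\to\infty$ and $p\le\frac12$, then whp every PNE differs from $x^*$ at $O(n/d)$ players.*

The proof is in the Appendix, section S1B. Call an adjacent conformist and rebel a *critical pair* if, under $x^*$, the remaining neighbors of each are evenly split between the strategies. Near the threshold, the number of critical pairs is approximately Poisson with mean $\Lambda(\rho)$. If there are none, local corrections turn $x^*$ into a PNE.

The converse is harder, because the neighbors of a critical pair may be flexible. An equilibrium far from $x^*$ could avoid the conflict. To exclude this, we fix the network and reshuffle conformists and rebels. A given profile is a PNE for only one placement of these types, apart from the indifferent players. Under (2), the profiles without a clear majority for strategy 0 are exponentially fewer than the placements. So every PNE has such a majority. The sparsity of small subgraphs then forces it to agree with $x^*$ around a critical pair, which is left playing matching pennies.

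**Corollary 1.** *Assume stubborn bias (2) and $nd\to\infty$, and write $d=\dfrac{\log n+c_n}{2(1-\rho)}$. Then*
$$
\Pr(\text{a PNE exists})\longrightarrow
\begin{cases}
0, & c_n\to-\infty,\\[2pt]
\exp\!\Big(-\dfrac{\alpha_C\alpha_R}{2\pi\rho}\,e^{-c}\Big), & c_n\to c\in\mathbb R,\\[6pt]
1, & c_n\to+\infty.
\end{cases}
$$

Indeed, $\Lambda(\rho)\sim\alpha_C\alpha_Re^{-c_n}/(2\pi\rho)$ when $d\to\infty$, and $\Lambda(\rho)\to\infty$ when $d$ is bounded.

Since $q>\alpha_0$ and $1-q>\alpha_1$, we have $\rho>\rho_0$. The threshold therefore exceeds the bound of Theorem 1 by a constant factor. Condition (2) covers half of the simplex of type distributions by volume. When $\alpha_C=\alpha_R$, any imbalance among the stubborn agents is enough.

## 4 Pure strategy Nash equilibrium in HP games

We now fix a network without isolated players. Let $\Delta$ and $\bar d$ be its maximum and average degrees. Let $Q$ be the transition matrix of the simple random walk, so that $Q(i,j)=1/n_i$ for $j\in N_i$. We also use the Randić-type index
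$$
r(G)=\sum_{\{i,j\}\in E}\frac1{n_in_j}\le\frac{n}{2\min_in_i}.
$$

**Theorem 3.** *Consider a random HP game with diffuse preferences (1) on a network without isolated players.*

*(i) With $L_\lambda=-2\lambda-2\log(1-\lambda)$,*
$$
\Pr(\text{there is exactly one PNE})\ge\det(I-\lambda Q)\ge e^{-L_\lambda r(G)}.
$$

*(ii) For every $K\ge1$ there is $c=c(\gamma,\lambda,K)>0$ such that, if $\Delta\le K\bar d$, then*
$$
\Pr(\text{a PNE exists})\le e^{-cn/\Delta}.
$$

*In particular, if all degrees are at least $\Delta/K$, then the probability that a PNE exists lies between $e^{-KL_\lambda n/(2\Delta)}$ and $e^{-cn/\Delta}$.*

The theorem assumes neither expansion nor the absence of short cycles. For example, along any sequence of regular networks of positive degree, equilibria vanish if and only if the degree is $o(n)$.

The proof is in the Appendix, section S1C. We eliminate dominated strategies in a delayed order, chosen so that the set of undecided players has a simple law. Each player points to a random neighbor with probability $\lambda$, and she remains undecided exactly when her pointers lead into a cycle. The determinant is the probability that there is no cycle.

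For the upper bound we look for two players who point to each other and whose other neighbors are all decided. Such a pair plays matching pennies with probability bounded away from zero. There are of order $n\Delta$ edges, and a typical edge is such a pair with probability of order $\Delta^{-2}$. This accounts for the scale $n/\Delta$.

**Corollary 2.** *Consider a random HP game with diffuse preferences (1) on $G(n,p)$, with $n^2p\to\infty$. The probability that a PNE exists tends to zero if and only if $p\to0$. For every such sequence $p$, its limit superior is less than one.*

The proof is in the Appendix, section S1D.

## 5 Application: Gaussian payoffs and simplified games

**Gaussian payoffs.** Let all entries $a_i,b_i,c_i,d_i$ be i.i.d. normal. The variables $a_i-c_i$ and $d_i-b_i$ are i.i.d. centered normals, and so are their sum and difference. Hence $2\tau_i-1$ is standard Cauchy. Changing the sign of both variables preserves $\tau_i$ and reverses $\delta_i$, so
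$$
f_{Co}(t)=f_{ACo}(t)=\frac{1}{\pi\,(1+(2t-1)^2)}.
$$
Thus (1) holds with $\gamma=1/(2\pi)$ and $\lambda=2/\pi$, and Theorem 3 and Corollary 2 apply.

**Simplified games.** To estimate strategy frequencies, Cao, Sánchez and Zhang (2026) replace an HP game by its *simplified CRS game*. This keeps the network and moves every threshold to $\frac12$. Our results show that the replacement can reverse the answer to the existence question.

Take $\alpha_0=0.7$ and $\alpha_1=0.1$. Let coordinators and anti-coordinators each have share $0.1$, with thresholds uniform on $(0,1)$. The simplified game has $q=\rho=0.8$, so its threshold is $d=2.5\log n+O(1)$. The original game satisfies (1) with $\gamma=0.1$ and $\lambda=0.2$. Throughout the range $3\log n\le d=o(n)$, whp the simplified game has a PNE and the original game has none. This is consistent with their exact reduction, which changes the network by adding stubborn neighbors.

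## 6 Discussion

### 6.1 Concluding remarks

In both settings, existence fails because of adjacent players with opposite motives, each of whom is pivotal for the other. With a common threshold and stubborn bias, a player is pivotal with probability exponentially small in the degree, and logarithmic degree restores equilibrium. With diffuse preferences and comparable degrees, that probability is inversely proportional to the degree, and conflicts persist until the degree is linear.

### 6.2 Limitations

We do not determine the CRS threshold for every type distribution. If $q>\frac12$ but (2) fails, Theorems 1 and 2(i) place the transition between $\log n/(2(1-\rho_0))$ and $\log n/(2(1-\rho))$, to leading order. If $q\le\frac12$, which includes four equally likely types, we have only Theorem 1. In these cases the counting argument does not exclude equilibria in which the two strategies are almost equally common. Their existence resembles the friendly bisection problem (Minzer, Sah and Sawhney, 2023).

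Theorem 3 uses $\lambda<1$ throughout, and its upper bound requires the maximum degree to be comparable to the average degree. All our results concern two strategies, and none asserts that best response dynamics converge.

## Appendix

## S1 Theoretical analysis

In sections A and B we condition on the sizes of $C,R,S_0,S_1$. Whp each size is within $n^{2/3}$ of its mean, and we assume that this holds. By the symmetry of $G(n,p)$, the placement of the types may be taken either fixed or uniformly random. It is fixed except in Lemma 2.

### A. Proof of Theorem 1

**Lemma 1.** *Let $d=O(\log n)$ and fix $a,b\ge0$. Take two disjoint sets of $an+O(n^{2/3})$ and $bn+O(n^{2/3})$ players, a set being empty if its coefficient is zero. A player outside these sets has equally many neighbors in them with probability*
$$
(1+o(1))\,e^{-(a+b)d}I_0\big(2\sqrt{ab}\,d\big).
$$

*Proof.* Uniformly for $k\le\log^2n$, she has $k$ neighbors in each set with probability $(1+o(1))e^{-(a+b)d}(abd^2)^k/(k!)^2$. The terms with $k>\log^2n$ contribute less than any power of $1/n$, both to the true probability and to the series. The term $k=0$ is at least $n^{-O(1)}$. Summing over $k$ gives the claim. ∎

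Suppose that $\Lambda(\rho_0)\to\infty$. Since $\rho_0<1$ and $I_0(x)\le e^x$, we have $d=O(\log n)$.

Let $Y$ count the adjacent pairs $(u,v)\in C\times R$ in which neither player has another flexible neighbor, and each has equally many neighbors in $S_0$ and $S_1$. In such a pair $u$ must copy $v$ and $v$ must differ from $u$. So $Y>0$ excludes a PNE.

With $F=|C|+|R|$, Lemma 1 gives
$$
\mathbb EY=(1+o(1))\,|C||R|\,p\,(1-p)^{2(F-2)}\big(e^{-(\alpha_0+\alpha_1)d}I_0(\rho_0d)\big)^2=(1+o(1))\Lambda(\rho_0).
$$
Two distinct pairs counted by $Y$ cannot share a player. For two disjoint pairs, the joint probability is $(1-p)^{-4}$ times the product of the individual probabilities, because four required non-edges are shared. Hence $\operatorname{Var}Y\le\mathbb EY+o((\mathbb EY)^2)$, and $Y>0$ whp by Chebyshev's inequality.

For the last assertion, note that for each $y\in[0,1)$,
$$
\Lambda(y)\ge\alpha_C\alpha_R\,nd\,e^{-2d}\to\infty\qquad\text{if }nd\to\infty\text{ and }d\le\tfrac13\log n. \tag{S1}
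$$
In the rest of the stated range, the asymptotics of $I_0$ give $\Lambda(\rho_0)\ge n^{\varepsilon-o(1)}$. ∎

### B. Proof of Theorem 2

Write $\sigma_i=+1$ for strategy 0 and $\sigma_i=-1$ for strategy 1, and put $h_i(\sigma)=\sum_{j\in N_i}\sigma_j$. At a PNE, $\sigma_ih_i\ge0$ for conformists and $\sigma_ih_i\le0$ for rebels. The reference profile $\sigma^*$ equals $+1$ on $C\cup S_0$ and $-1$ on $R\cup S_1$.

Throughout, $q>\frac12$, $\kappa=1-\rho\in(0,1)$ and $\Lambda=\Lambda(\rho)$.

#### Step 1: all equilibria are close to the reference profile

**Lemma 2.** *Assume (2), $d\to\infty$ and $p\le\frac12$. Put $\eta=\frac12(\alpha_0-\alpha_1-|\alpha_C-\alpha_R|)$. Whp every PNE satisfies $\sum_i\sigma_i\ge\eta n$.*

*Proof.* Fix $\varepsilon\in(0,\frac13)$. We first show that whp every $\sigma\in\{\pm1\}^n$ has fewer than $\varepsilon n$ players with $h_i(\sigma)=0$.

Fix $\sigma$ and a set $T$ of $\lceil\varepsilon n\rceil$ players. Outside $T$ there is a set $V$ of at least $n/4$ players on which $\sigma$ is constant. Condition on all edges except those between $T$ and $V$. The variables $h_i$, $i\in T$, are then independent. Each is a constant plus or minus a $\mathrm{Bin}(|V|,p)$ variable, whose atoms are $O(d^{-1/2})$. A union bound over $\sigma$ and $T$ gives $4^n\,O(d^{-1/2})^{\varepsilon n}\to0$.

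Now fix a network with this property, and fix the positions of $S_0$ and $S_1$. The set $C$ is a uniformly random subset, of given size, of the $F$ flexible positions. If $\sigma$ is a PNE and $h_i(\sigma)\ne0$, then the sign of $\sigma_ih_i(\sigma)$ determines the type of the flexible player $i$. So a given $\sigma$ is a PNE for at most $2^{\varepsilon n}$ choices of $C$. It follows that
$$
\Pr(\text{some PNE has exactly }k\text{ flexible players at }+1)\le2^{\varepsilon n}\binom Fk\Big/\binom F{|C|}. \tag{S2}
$$

Such a profile has $\sum_i\sigma_i=|S_0|-|S_1|+2k-F$. At $k=\min(|C|,|R|)$ this sum equals $(2\eta+o(1))n$. Thus, for large $n$, a sum below $\eta n$ requires $k\le\min(|C|,|R|)-\eta n/3$.

The binary entropy is strictly increasing on $[0,\frac12]$, and $\binom F{|C|}=\binom F{|R|}$. By Stirling's formula, the ratio of binomial coefficients in (S2) is at most $e^{-cn}$ for all these $k$. Here $c>0$ depends only on the type distribution. Choose $\varepsilon<c$ and sum over $k$. ∎

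**Lemma 3.** *Fix $\eta\in(0,1]$, put $A=80/\eta^2$, and let $d\to\infty$. Whp the following hold.*

*(a) Every $\sigma$ with $\sum_i\sigma_i\ge\eta n$ has at most $An/d$ players with $h_i(\sigma)\le0$.*

*(b) Every nonempty set $T$ of at most $An/d$ players contains a player with at most $2\lceil\log d\rceil$ neighbors in $T$.*

*Proof.* (a) Fix $\sigma$ and a set $T$ of $t=\lceil An/d\rceil$ players. The sum $\sum_{i\in T}h_i(\sigma)$ is a linear combination of at most $tn$ independent edge indicators, with coefficients in $[-2,2]$. Its mean is at least $pt(\eta n-1)\ge\eta td/2$, and its variance is at most $4td$. By Bernstein's inequality it is nonpositive with probability at most $e^{-\eta^2td/40}\le e^{-2n}$. There are at most $4^n$ choices of $(\sigma,T)$.

(b) Put $M=\lceil\log d\rceil$. A set of size $t$ that violates (b) spans at least $Mt$ edges. The probability that such a set exists is at most
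$$
\sum_{1\le t\le An/d}\Big[\frac{en}t\Big(\frac{etd}{2Mn}\Big)^M\Big]^t\le\sum_{t\ge1}\Big[e^2d\Big(\frac{eA}{2M}\Big)^{M-1}\Big]^t.
$$
The last bracket tends to zero as $d\to\infty$. ∎

At a PNE, a player with $\sigma_i\ne\sigma_i^*$ is either a conformist at $-1$ or a rebel at $+1$. In both cases $h_i(\sigma)\le0$. Lemmas 2 and 3(a) therefore prove the last assertion of Theorem 2(ii).

#### Step 2: weak players and critical pairs

Let $d\ge\frac13\log n$. Call player $i$ *weak* if $h_i(\sigma^*)\le\sqrt d$.

For a set $T$ of bounded size and $i\in T$, put $h_i^T=\sum_{j\in N_i\setminus T}\sigma_j^*$. These variables are independent of each other and of the edges inside $T$. For large $n$, a weak player $i\in T$ has $h_i^T\le2\sqrt d$.

Let $z=\sqrt{(1-q)/q}<1$, so that $qz+(1-q)/z=\rho$. Markov's inequality applied to $z^{h_i^T}$ gives
$$
\Pr(h_i^T\le2\sqrt d)\le z^{-2\sqrt d}\exp\Big(d\big(qz+\tfrac{1-q}z-1+o(1)\big)\Big)\le\omega, \tag{S3}
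$$
where $\omega=e^{-(\kappa-o(1))d}$. This has two consequences.

**(W1)** Whp every player has at most $k_0=\lceil5/\kappa\rceil$ weak neighbors. Indeed, $d\omega\le n^{-\kappa/4}$ for large $n$, so the failure probability is at most $n(d\omega)^{k_0}\to0$.

**(W2)** If $d\ge0.4\log n/\kappa$, then whp no three weak players form a connected set. The failure probability is at most $nd^2\omega^3\to0$.

A *critical pair* is an adjacent pair $(u,v)\in C\times R$ with $h_u^{\{u,v\}}=h_v^{\{u,v\}}=0$. Both its members are weak. The pair is *clean* if neither member has a weak neighbor outside the pair. Let $Z$ be the number of critical pairs.

**Lemma 4.** *Suppose that $\frac13\log n\le d\le2\log n/\kappa$ and $\Lambda\to\ell\in[0,\infty]$. Then $\Pr(Z=0)\to e^{-\ell}$. Moreover, whp either $Z=0$ or some critical pair is clean.*

*Proof.* Put $\beta=e^{-d}I_0(\rho d)$. In this range,
$$
\beta\le n^{-\kappa/3},\qquad\omega=n^{o(1)}\beta,\qquad\Lambda=n^{1+o(1)}\beta^2.
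$$
Fix $k\ge1$. Consider an ordered $k$-tuple of distinct pairs from $C\times R$, and let $T$ be the set of their members.

Suppose first that the pairs are disjoint. By Lemma 1, the probability that all are critical and that $T$ spans no further edge is $(1+o(1))p^k\beta^{2k}$. With a further edge, the probability is $O(p^{k+1}\omega^{2k})=o(p^k\beta^{2k})$. So disjoint tuples contribute $(1+o(1))\Lambda^k$ to the $k$th factorial moment of $Z$.

Otherwise the pairs form a graph on $T$ with $j$ components, where $1\le j<k$ and $|T|\ge2j+1$. By taking a spanning forest and using (S3), we see that the tuples of a given shape contribute
$$
O\big(n^{|T|}p^{|T|-j}\omega^{|T|}\big)\le n^{o(1)}\Lambda^j\beta^{|T|-2j}=o(\Lambda^j).
$$
If $\ell<\infty$, the factorial moments show that $Z$ converges to a Poisson variable with mean $\ell$. If $\ell=\infty$, the first two moments show that $Z/\Lambda\to1$ in probability. This proves the first claim.

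Whp all degrees are at most $\log^2n$. Condition on the edges meeting a pair $\{u,v\}$, and suppose that the pair is critical and both its degrees obey this bound. An outside neighbor $w$ is weak only if $h_w^{\{u,v,w\}}\le2\sqrt d$, and this event is independent of the conditioning. So the pair fails to be clean with conditional probability at most $2\omega\log^2n=o(1)$.

The expected number of such unclean critical pairs is thus $o(\Lambda)$. By Markov's inequality, whp there are none if $\ell<\infty$, and there are fewer than $Z$ if $\ell=\infty$. ∎

#### Step 3: completion of the proof

It suffices to prove the claims along subsequences on which $\Lambda$ converges in $[0,\infty]$ and one of the following four cases holds.

*Case 1: $nd$ is bounded.* Whp the network has maximum degree at most one. A PNE then exists if and only if no edge joins $C$ to $R$. This has probability $(1-p)^{|C||R|}=e^{-\Lambda}+o(1)$.

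*Case 2: $nd\to\infty$ and $d\le\frac13\log n$.* By (S1) and Theorem 1, both $e^{-\Lambda}$ and the probability of existence tend to zero.

*Case 3: $d\ge2\log n/\kappa$.* Here $\Lambda\le nde^{-2\kappa d}\to0$ and $n\omega\to0$. Whp no player is weak, so $\sigma^*$ is a PNE.

*Case 4: $\frac13\log n\le d\le2\log n/\kappa$.* We first prove the lower bound. It is trivial if $\Lambda\to\infty$, so let $\Lambda$ be bounded. Then $d\ge(\frac12-o(1))\log n/\kappa$, and both (W1) and (W2) hold whp. Assume that they hold and that $Z=0$.

Let all stubborn players and all players who are not weak follow $\sigma^*$. The remaining players form components of size at most two, whose outside neighbors follow $\sigma^*$. We treat each component separately.

- A single player chooses a best response.
- Suppose that a pair $\{u,v\}$ has $h_u^{\{u,v\}}\ne0$. This sum is an integer, so $u$ has a strategy that is a best response whatever $v$ does. Let $u$ use it, and let $v$ respond optimally.
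- Suppose that both outside sums vanish. The two players have the same type, because $Z=0$. Two conformists choose equal strategies, and two rebels choose opposite ones.

A player who is not weak now has $h_i>\sqrt d-2k_0>0$. If she is flexible, $\sigma_i^*$ is still her best response. We have built a PNE, and Lemma 4 gives part (i).

For the upper bound, assume (2). Suppose that (W1) and the conclusions of Lemmas 2 and 3 hold. Let $\sigma$ be any PNE, and put $D=\{i:\sigma_i\ne\sigma_i^*\}$. By Step 1, $|D|\le An/d$ and $h_i(\sigma)\le0$ on $D$. Hence each $i\in D$ has at least $h_i(\sigma^*)/2$ neighbors in $D$.

Let $D'$ consist of the members of $D$ that are not weak. For large $n$, each of them has at least $\sqrt d/2-k_0>2\lceil\log d\rceil$ neighbors in $D'$. By Lemma 3(b), $D'$ is empty. So $\sigma$ agrees with $\sigma^*$ at every player who is not weak.

If $(u,v)$ is a clean critical pair, it follows that $h_u(\sigma)=\sigma_v$ and $h_v(\sigma)=\sigma_u$. The equilibrium conditions give $\sigma_u\sigma_v\ge0$ and $\sigma_u\sigma_v\le0$, which is impossible. By Lemma 4,
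$$
\Pr(\text{a PNE exists})\le\Pr(Z=0)+o(1)=e^{-\Lambda}+o(1).
$$
This proves part (ii). ∎

### C. Proof of Theorem 3

#### Step 1: reduction to random pointers

Give each player $i$ an independent *pointer* $\psi(i)$. It equals each neighbor of $i$ with probability $\lambda/n_i$, and equals a terminal symbol $\partial$ with probability $1-\lambda$. Let $U$ be the set of players from whom the pointers never lead to $\partial$.

Call an edge *separated* if its two ends form a component of the subgraph induced by $U$. Independently of the pointers, *mark* each edge independently with probability $\chi=2\gamma^2/\lambda^2\le\frac12$.

**Lemma 5.** *The game has exactly one PNE with probability at least $\Pr(U=\emptyset)$. It has a PNE with probability at most $\Pr(\text{no separated edge is marked})$.*

*Proof.* Almost surely no $\tau_in_i$ is an integer. We generate the game in two stages. First give each player an independent label $\ell_i$. It equals each of $1,\dots,n_i$ with probability $\lambda/n_i$, and equals 0 with probability $1-\lambda$.

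Given $\ell_i=k\ge1$, make $i$ a coordinator with $\tau_in_i\in(k-1,k)$ with probability
$$
\frac{n_i}\lambda\int_{(k-1)/n_i}^{k/n_i}f_{Co}\ \ge\ \frac\gamma\lambda.
$$
Make her an anti-coordinator with $\tau_in_i\in(k-1,k)$ with the analogous probability. By (1), these two probabilities sum to at most one. In all other cases she is stubborn, with the prescribed distribution of her strategy. This produces the correct law of best responses.

We now *settle* players, assigning them strategies, and *process* the settled players one at a time. Initially the players with label 0 are settled at their fixed strategies. Every other player has a candidate set $J_i=\{1,\dots,n_i\}$.

At each step, process the settled but unprocessed player $j$ of least index. For each unsettled neighbor $i$ of $j$, delete the smallest element of $J_i$ if $x_j=0$, and the largest if $x_j=1$. If the deleted element is $\ell_i$, settle $i$, reveal her type, and assign her strategy as follows.

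If $i$ has $m_i^0$ and $m_i^1$ processed neighbors at the two strategies, then $J_i=\{m_i^0+1,\dots,n_i-m_i^1\}$. So when she is settled, either $\ell_i\le m_i^0$ or $\ell_i>n_i-m_i^1$. If she is flexible, her processed neighbors therefore determine the sign of $n_i^0-\tau_in_i$, and we assign her the resulting unique best response. If she is stubborn, we assign her fixed strategy.

Let $U'$ be the set of players who are never settled. By induction, every PNE agrees with all assigned strategies. If $U'$ is empty, the assigned profile is the unique PNE.

Given the history, the labels of the unsettled players are independent and uniform on their candidate sets. The law of their types given their labels is unchanged. Also, $|J_i|$ is the number of unprocessed neighbors of $i$. So processing $j$ settles each unsettled neighbor $i$ independently with probability $1/|J_i|$, where $J_i$ is taken before the deletion.

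The pointers give a process with the same initial law and the same transitions. Start with the players who point to $\partial$, use the same processing rule, and settle $i$ when $\psi(i)$ is processed. The players who are never settled in this process are those of $U$. Hence $U'$ has the law of $U$, which proves the first claim.

Finally, let an edge $\{i,j\}$ be a component of the subgraph induced by $U'$. Then $J_i=\{m_i^0+1\}$. Given the assigned strategies, $i$ must copy $j$ if she is a coordinator, and must differ from $j$ if she is an anti-coordinator. The same holds with $i$ and $j$ exchanged. With conditional probability at least $\chi$ there is one player of each kind, and then no PNE exists. These events are conditionally independent for different components. This proves the second claim. ∎

#### Step 2: the lower bound

The set $U$ is empty if and only if $\psi$ has no cycle. Distinct cycles of $\psi$ are disjoint. A given directed cycle $\Gamma$ occurs with probability $\prod_{(i,j)\in\Gamma}\lambda Q(i,j)$. Inclusion–exclusion over families $\mathcal F$ of disjoint directed cycles gives
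$$
\Pr(U=\emptyset)=\sum_{\mathcal F}(-1)^{|\mathcal F|}\prod_{\Gamma\in\mathcal F}\prod_{(i,j)\in\Gamma}\lambda Q(i,j)=\det(I-\lambda Q).
$$
The last equality is the expansion of the determinant over permutations.

The matrix $Q$ is similar to the symmetric matrix $\tilde Q$ with entries $(n_in_j)^{-1/2}$ on edges. Its eigenvalues $\mu$ lie in $[-1,1]$ and satisfy $\sum\mu=0$ and $\sum\mu^2=2r(G)$. Therefore
$$
-\log\det(I-\lambda Q)=\sum_\mu\sum_{k\ge2}\frac{(\lambda\mu)^k}k\le2r(G)\sum_{k\ge2}\frac{\lambda^k}k=L_\lambda r(G).
$$
This proves part (i).

#### Step 3: an exploration of the pointers

Assume $\Delta\le K\bar d$. From now on, constants depend only on $\gamma$, $\lambda$ and $K$.

Let $\nu(v)=n_v/(n\bar d)\le K/n$ be the stationary law of the walk. Each end of a uniformly random oriented edge has law $\nu$. For $g\ge0$, exchanging the order of summation gives
$$
\sum_i\nu(i)\sum_{v\in N_i}g(v)\le\Delta\sum_v\nu(v)g(v). \tag{S4}
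$$

Put $s_i=\sum_{j\in N_i}1/n_j$. Then $\sum_is_i=n$, so $\sum_i\nu(i)s_i\le K$. The standard basis vectors $e_i$ satisfy $\|\tilde Qe_i\|^2=s_i/n_i$, and $\|\tilde Q\|\le1$. Hence, for $t\ge2$,
$$
n_iQ^t(i,j)=\sqrt{n_in_j}\,\langle\tilde Qe_i,\tilde Q^{t-2}\tilde Qe_j\rangle\le\sqrt{s_is_j}. \tag{S5}
$$

*Probes.* We keep the set $X$ of players whose pointers have been revealed, and the set $B=X\cap U$. Both start empty.

To *probe* $v$, follow the pointers from $v$, revealing them. Stop on reaching $\partial$ or a player whose pointer is already revealed. In particular, the probe stops at once if $v\in X$. Its *length* is the number of newly revealed pointers.

The probe *fails* if it stops in $B$ or closes a new cycle. Otherwise it *passes*. Thus it passes exactly when $v\notin U$. The new players join $X$, and they also join $B$ if the probe fails.

Unrevealed pointers keep their original independent laws. So a probe follows a random walk $(Y_t)$ that survives each step with probability $\lambda$. Given the past, its length exceeds $t$ with probability at most $\lambda^t$. It fails with length exactly $t$ with probability at most
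$$
\varphi_t(v,B)=\lambda^t\,\Pr\big(Y_t\in B\cup\{Y_0,\dots,Y_{t-1}\}\ \big|\ Y_0=v\big).
$$

*Rounds.* Define the *load* $W=|B|+|X|/\Delta$. A round is started only if $W\le n/(8K\Delta)$. In that case $\nu(X)\le\frac18$ and $\nu(B)\le1/(8\Delta)$.

Call an oriented edge *fresh* if, at the start of the round, neither end is in $X$ or has a neighbor in $B$. By (S4), the fraction of oriented edges that are not fresh is at most $2\nu(X)+2\Delta\nu(B)\le\frac12$.

A round proceeds as follows.

1. Draw a player $i$ from $\nu$ and probe her.
2. If this reveals $\psi(i)=j$ and $\psi(j)=i$, where $(i,j)$ is fresh, then *select* $(i,j)$ with probability $n_j/\Delta$.
3. If $(i,j)$ is selected, probe the players of $V_{ij}=(N_i\cup N_j)\setminus\{i,j\}$ in a fixed order, stopping at the first failure.
4. If all these probes pass, the edge is separated. Inspect its mark, and call the round a *success* if it is marked.

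No mark is inspected twice, since the ends of a selected edge join $X$. Each fresh oriented edge is selected with the same probability
$$
\nu(i)\,\frac{\lambda^2}{n_in_j}\,\frac{n_j}\Delta=\frac1{n\bar d}\cdot\frac{\lambda^2}\Delta, \tag{S6}
$$
and there are $n\bar d$ oriented edges in all.

**Lemma 6.** *There are constants $c_1,\theta,L>0$ with the following property. Given any history from which a round is started, the round is a success with probability at least $c_1/\Delta$, and the increase $w$ of the load satisfies $\mathbb Ee^{\theta w}\le1+L/\Delta$.*

*Proof.* Let $B$ denote the set at the start of the round. Suppose that the walk starts from $\nu$. For $t'<t$, inequality (S5) and $Q(v,v)=0$ give $\Pr(Y_{t'}=Y_t)\le\sum_vs_v/(n\bar d)=1/\bar d$. Consequently
$$
\sum_v\nu(v)\varphi_t(v,B)\le\lambda^t\Big(\nu(B)+\frac t{\bar d}\Big)\le\frac{K(t+1)\lambda^t}\Delta. \tag{S7}
$$

For an oriented edge $(i,j)$, put $\Phi_t(i,j)=\sum_{v\in V_{ij}}\varphi_t(v,B\cup\{i,j\})$. Adding $i$ and $j$ to $B$ changes nothing when $t=0$, because $i,j\notin V_{ij}$. For $t\ge1$, we use $\sum_{v\in N_i}Q^t(v,k)=n_iQ^{t+1}(i,k)$ and (S5). They show that adding $i$ and $j$ increases the sum by at most $\lambda^t(\sqrt{s_i}+\sqrt{s_j})^2$. Thus, for all $t\ge0$,
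$$
\Phi_t(i,j)\le\sum_{v\in N_i}\varphi_t(v,B)+\sum_{v\in N_j}\varphi_t(v,B)+2\lambda^t(s_i+s_j).
$$
Averaging over all oriented edges with (S4) and (S7), we get
$$
\frac1{n\bar d}\sum_{(i,j)}\Phi_t(i,j)\le6K(t+1)\lambda^t. \tag{S8}
$$

*Success probability.* Suppose that $(i,j)$ is selected. Until a further probe fails, the revealed members of $U$ are exactly $B\cup\{i,j\}$. By freshness, no $v\in V_{ij}$ lies in this set. So the probe of $v$ fails with conditional probability at most
$$
\min\Big\{\lambda,\ \sum_t\varphi_t(v,B\cup\{i,j\})\Big\}.
$$
We have $1-y\ge e^{-y/(1-\lambda)}$ for $0\le y\le\lambda$. Hence all these probes pass with probability at least $\exp\big(-\sum_t\Phi_t(i,j)/(1-\lambda)\big)$.

At least half of the oriented edges are fresh. By (S8), the average of $\sum_t\Phi_t$ over them is at most $12K/(1-\lambda)^2$. By (S6) and Jensen's inequality, the round is a success with probability at least
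$$
\frac{\chi\lambda^2}{2\Delta}\exp\Big(-\frac{12K}{(1-\lambda)^3}\Big)=:\frac{c_1}\Delta.
$$

*Increase of the load.* Let $\xi$ and $\zeta$ be the increases of $|B|$ and $|X|$. Choose $\theta>0$ with $\lambda e^{2\theta}<1$.

By (S6)–(S8), some probe in the round fails with length $t$ with probability at most $7K(t+1)\lambda^t/\Delta$. If no probe fails, then $\xi=0$. Otherwise $\xi\le t+2$, where $t$ is the length of the last failing probe. Hence
$$
\mathbb Ee^{2\theta\xi}\le1+\frac{7K}\Delta\sum_{t\ge0}(t+1)\lambda^te^{2\theta(t+2)}=1+O(1/\Delta).
$$

Given the past, the length $m$ of any probe satisfies $\mathbb Ee^{2\theta m}\le L_0$ for a constant $L_0\ge1$. Jensen's inequality gives $\mathbb Ee^{2\theta m/\Delta}\le L_0^{1/\Delta}\le1+L_0/\Delta$. If no edge is selected, the round has a single probe. An edge is selected with probability at most $1/\Delta$. In that case the first probe has length two, and at most $2\Delta$ probes follow. Therefore
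$$
\mathbb Ee^{2\theta\zeta/\Delta}\le1+\frac{L_0}\Delta+\frac{e^{4\theta}L_0^2}\Delta.
$$
The lemma follows from $e^{\theta w}\le\frac12(e^{2\theta\xi}+e^{2\theta\zeta/\Delta})$. ∎

#### Step 4: the upper bound

Put $\varepsilon=\theta/(16KL)$ and $T=\lceil\varepsilon n\rceil$. Play rounds until there is a success, or the load exceeds $n/(8K\Delta)$, or $T$ rounds have been played. Call the second event *overflow*. By Lemma 5, it suffices to bound the probability that there is no success.

By Lemma 6, the probability of playing $T$ unsuccessful rounds is at most $e^{-c_1T/\Delta}$. The final load satisfies $\mathbb Ee^{\theta W}\le e^{LT/\Delta}$, so Markov's inequality bounds the probability of overflow. Together these give
$$
\Pr(\text{no success})\le e^{-c_1\varepsilon n/\Delta}+e^{L}e^{-\theta n/(16K\Delta)}\le L_1e^{-c_2n/\Delta} \tag{S9}
$$
for constants $L_1>1$ and $c_2>0$.

It remains to remove the factor $L_1$. Let $H$ be the number of rounds played. Lemma 6 gives $\mathbb EW\le L\,\mathbb EH/(\theta\Delta)$. Using Lemma 6 again, Markov's inequality and $n>\Delta$, we obtain
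$$
\Pr(\text{success})\ge\frac{c_1\,\mathbb EH}\Delta,\qquad
\Pr(\text{overflow})\le\frac{8KL\,\mathbb EH}{\theta\Delta},\qquad
\Pr(H=T)\le\frac{\mathbb EH}{\varepsilon\Delta}.
$$
The three probabilities sum to at least one, and the last two are at most constant multiples of the first. So $\Pr(\text{success})\ge c_3$ for a constant $c_3>0$.

Put $y_0=2\log L_1/c_2$. If $n/\Delta\ge y_0$, then the bound (S9) is at most $e^{-c_2n/(2\Delta)}$. If $n/\Delta<y_0$, then $1-c_3\le e^{-c_3n/(y_0\Delta)}$. This proves part (ii).

The final assertion follows from (i), (ii) and $r(G)\le Kn/(2\Delta)$. ∎

### D. Proof of Corollary 2

We again argue along subsequences. Suppose first that $d\le\frac13\log n$. The expected number of isolated edges is $(\frac12+o(1))nde^{-2d}$, which tends to infinity. The variance computation of section A shows that their number tends to infinity in probability. Each of them independently joins a coordinator to an anti-coordinator with probability at least $2\gamma^2$. Such a pair plays matching pennies, so whp there is no PNE.

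Suppose next that $d\ge\frac13\log n$. By Chernoff's and Markov's inequalities, whp the maximum degree is at most $20d$, there are at least $nd/4$ edges, and at least $n/2$ players are not isolated. Deleting the isolated players does not affect existence. Theorem 3(ii) with $K=40$ then gives
$$
\Pr(\text{a PNE exists})\le e^{-c/(40p)}+o(1).
$$
This bound tends to zero if $p\to0$, and it stays away from one for every $p$.

Finally, suppose that $p$ is bounded away from zero along a subsequence. Whp all degrees are at least $np/2$, so $r(G)\le1/p$. By Theorem 3(i), a PNE exists with probability at least $e^{-L_\lambda/p}-o(1)$, which does not tend to zero. ∎
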